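# A Face-cycling Framework with Safe Moves for Multi-dimensional Monotone Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization on $[0,1]^d$ when no coordinate of the action may ever decrease, as in multi-product markdown pricing or irreversible investment. Earlier nonparametric guarantees cover one-dimensional or separable losses. We determine the minimax regret, up to logarithmic factors and in every fixed dimension, for non-separable submodular losses observed through one noisy value per period. The regret is $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal losses, $\tilde\Theta(T^{5/7})$ for smooth unimodal losses, and $\tilde\Theta(T^{2/3})$ for smooth convex losses. None of these exponents depends on $d$. Without submodularity, regret is linear already for noiseless, smooth, strongly convex losses in two dimensions. The upper bounds rest on one recursive procedure, which freezes each coordinate in turn, optimizes the others, and stops when the loss has visibly risen. Its leading constant is $d^{O(d)}$. For smooth convex and strongly convex losses we also give bounds polynomial in $d$.

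## 1. Introduction

Many decisions that must be learned by experiment can be revised in only one direction. Retailers deepen discounts but avoid withdrawing them, trials escalate doses, and firms add capacity that they cannot resell. *Monotone bandits* model these situations by requiring a nondecreasing sequence of actions (Chen 2021, Jia et al. 2021, Salem et al. 2021). Exploration then has a permanent price, because a learner who passes the optimum pays for it in every remaining period.

For a single decision variable this price is understood: Lipschitz unimodal losses have minimax regret $\tilde\Theta(T^{3/4})$ (Chen 2021, Jia et al. 2021). For several variables, Salem et al. (2021) obtain $\tilde O(\sqrt T)$ regret when the loss is a sum of separately observed one-dimensional functions, each smooth, convex, and satisfying the Polyak–Łojasiewicz (PL) inequality. They ask what regret is achievable in more general trajectory-constrained problems. To our knowledge, no sublinear bound was known for a nonparametric class of non-separable losses in any dimension $d\ge2$.

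In this paper, we resolve the non-separable problem for submodular losses, under which raising one variable never makes it less attractive to raise another. Discounts on substitute products under linear demand have this property, as do inputs to Cobb–Douglas or Leontief production.

Interaction creates two difficulties. First, progress may require moving uphill. For the loss $(x_1+x_2)/4-\min\{x_1,x_2\}$, raising either coordinate from a diagonal point increases the loss, although the minimizer is $(1,1)$. Second, a coordinate that is not worth raising now may become so later. It must be tested again, each test moves it irreversibly, and gains in other coordinates can hide the accumulated harm.

### 1.1. Our Contributions

**The face-cycling framework.** In Section 4, we give a procedure that optimizes $k$ coordinates by cyclically optimizing each subset of $k-1$ of them. Our main theorem states that function values of accuracy $\eta$ suffice to reach an $O_d(\eta)$-optimal point along a monotone path. One observation drives the proof: once *any* coordinate of the path passes a point $w$, the next cycle reaches a loss almost as low as $f(w)$. Applied to the minimizer, this limits the hidden harm. Applied along a connected sublevel set, it rules out stopping too early.

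**Application I: Lipschitz losses.** In Section 5, we obtain regret $O_d(T^{3/4}\log^{1/4}T)$, matching the one-dimensional exponent. For convex losses, the bound also holds under the envy-freeness constraints of Salem et al. (2021).

**Application II: smooth losses.** In Section 6, a different step rule gives $\tilde O_d(T^{5/7})$ for smooth unimodal losses. Adding a coarse gradient stage gives $\tilde O_d(T^{2/3})$ for smooth convex losses. The coarse stage alone gives $\tilde O(d^3T^{4/5})$. A variant gives $\tilde O(\mathrm{poly}(d)\sqrt T)$ for strongly convex losses with a stationary minimizer.

**Lower bounds.** In Section 7, we show that the exponents $3/4$, $5/7$ and $2/3$ are optimal. We also show that allowing an arbitrarily small positive cross-derivative forces linear regret.

Table 1 summarizes the comparison. Our first three rates carry a constant $d^{O(d)}$, and we do not determine the optimal dependence on $d$.

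**Table 1.** Comparison between our results and earlier regret bounds under monotonicity.

| Loss | Earlier results | Our results (submodular, any fixed $d$) |
|---|---|---|
| Lipschitz, unimodal | $\tilde\Theta(T^{3/4})$ for $d=1$ (Chen 2021, Jia et al. 2021) | $\tilde\Theta(T^{3/4})$ |
| Smooth, unimodal | Exponent $5/7$ for $d=1$ (Jia et al. 2021) | $\tilde\Theta(T^{5/7})$ |
| Smooth, convex | Listed as open in the separable model of Salem et al. (2021) | $\tilde\Theta(T^{2/3})$ |
| Smooth, strongly convex, stationary minimizer | $\tilde O(\sqrt T)$ for separable losses, under the weaker PL condition (Salem et al. 2021) | $\tilde O(\mathrm{poly}(d)\sqrt T)$ |

## 2. Related Works

**Monotone bandits.** Gupta and Kamble (2021) derive one-directional constraints from individual fairness over time. Chen (2021) and Jia et al. (2021) walk along a grid until the loss rises, and Chen shows that regret is linear without unimodality. Jia et al. (2022) treat parametric demand. The base case of our recursion is this grid walk, and our rate lower bounds adapt the change-of-measure arguments of Chen (2021) and Jia et al. (2021). Our coarse stage uses conservative gradient steps in the manner of Salem et al. (2021). The new ingredient is the treatment of interacting coordinates.

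**Unconstrained continuum bandits.** Without monotonicity, Lipschitz losses have regret exponent $(d+1)/(d+2)$ (Kleinberg et al. 2008), and convex losses have exponent $1/2$ (Agarwal et al. 2011). The latter cannot be improved by smoothness and strong convexity (Cope 2009). The algorithms for these problems sample on both sides of the optimum and then return, which our constraint forbids.

**Optimization on lattices.** The lattice inequality that we use underlies monotone comparative statics (Topkis 1978). Ascending auctions minimize a submodular potential without passing its least minimizer (Ausubel 2006, Murota et al. 2016), but they learn a descent direction from demand reports *before* moving. Algorithms for continuous and online submodular minimization (Bach 2019, Hazan and Kale 2012) query many different chains. Recursion on the dimension is also used to compute Tarski fixed points (Dang et al. 2011), again with unrestricted queries. Our learner queries a single chain and must end at a good point.

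## 3. The Monotone Bandit Framework

Let $X=[0,1]^d$ be ordered coordinatewise, and write $x\vee y$ and $x\wedge y$ for the coordinatewise maximum and minimum.

**Definition 1.** A *monotone bandit problem* consists of a known horizon $T\ge2$ and an unknown loss $f:X\to\mathbb R$. In period $t$, the learner chooses $a_t\in X$, subject to $a_1\le a_2\le\dots\le a_T$, and observes $f(a_t)+\xi_t$. The noise $\xi_t$ is conditionally mean-zero and $1$-sub-Gaussian. With $f^*=\min_X f$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(f(a_t)-f^*\big).$$

All our upper bounds use the following assumption.

**Assumption 1 (Regularity).** The loss satisfies:

- *Lipschitz continuity:* $|f(x)-f(y)|\le\|x-y\|_1$.
- *Submodularity:* $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$.
- *Unimodality:* for every axis-parallel box $B\subseteq X$, possibly degenerate, each nonempty sublevel set $\{y\in B:f(y)\le c\}$ is connected.

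Every quasi-convex function is unimodal. When $d=1$, submodularity is automatic and we recover the Lipschitz unimodal model.

**The Monotone Search Problem.** We first remove the noise. Suppose that on arriving at a point $x$, the learner receives an arbitrary estimate $\hat f(x)$ with $|\hat f(x)-f(x)|\le\eta$, where $\eta\in(0,1]$. The central question is:

> *Can a monotone path with $O(d/\eta)$ points end at a loss within $O_d(\eta)$ of the minimum?*

Section 4 answers this question affirmatively. Sections 5 and 6 convert the answer into regret bounds.

## 4. Solving the Monotone Search Problem

### 4.1. Additional Notations

For $x\le x'$, let $[x,x']=\{y:x\le y\le x'\}$. For $S\subseteq[d]$, define
$$Q_S(x)=\{y\in X:\ y\ge x,\ \ y_j=x_j\text{ for all }j\notin S\}.$$
In words, $Q_S(x)$ is the box reachable from $x$ by raising only the coordinates in $S$. Its lower faces are the boxes $Q_{S\setminus\{i\}}(x)$ for $i\in S$. We write $e_i$ for the $i$-th unit vector and set $C_d=3\cdot5\cdots(2d+1)$.

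### 4.2. Safe Moves

**Definition 2.** A move from $x$ to $x'\ge x$ is *$\theta$-safe* if $f(x')\le f(y)+\theta$ for every $y\in[x,x']$.

In particular, a $\theta$-safe move raises the loss by at most $\theta$. Submodularity gives more: every point that was reachable before the move has an almost equally good replacement after it.

**Lemma 1.** *Let the move from $x$ to $x'$ be $\theta$-safe.*

*(a) For every $y\ge x$, we have $f(y\vee x')\le f(y)+\theta$.*

*(b) If the move from $x'$ to $x''$ is $\theta'$-safe, then the move from $x$ to $x''$ is $(\theta+\theta')$-safe.*

*Proof.* For (a), note that $y\wedge x'\in[x,x']$. Hence $f(y\vee x')-f(y)\le f(x')-f(y\wedge x')\le\theta$.

For (b), take $y\in[x,x'']$. Then $y\vee x'\in[x',x'']$, so $f(x'')\le f(y\vee x')+\theta'\le f(y)+\theta+\theta'$. ∎

### 4.3. Face Cycling and the Main Theorem

**Definition 3.** A *$\theta_0$-step rule* is a subroutine $\mathsf{Step}(i)$ with the following properties. Started at $x$ with $x_i<1$, it visits finitely many points and raises only coordinate $i$, by at least $\min\{\eta,1-x_i\}$ in total. The move from $x$ to each visited point is $\theta_0$-safe.

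Given a step rule, define
$$\theta_k=(2k+1)\theta_{k-1}+4\eta,\qquad k=1,\dots,d.$$
Since $\theta_k+2\eta\le(2k+1)(\theta_{k-1}+2\eta)$, we have
$$\theta_d\le C_d(\theta_0+2\eta).\tag{1}$$

**Procedure $\mathsf{Advance}(S)$, with $k=|S|\ge1$.** Let $x^0$ be the current point. For $n=1,2,\dots$:

1. If all coordinates in $S$ equal $1$, return.
2. If $S=\{i\}$, run $\mathsf{Step}(i)$. If $k\ge2$, let $i$ be the next element of $S$ in a fixed cyclic order, and run $\mathsf{Advance}(S\setminus\{i\})$. Call this *move $n$*, and let $x^n$ be the resulting point.
3. If $\hat f(x^n)>\min_{s<n}\hat f(x^s)+k\theta_{k-1}+2\eta$, return.

Each visited point is estimated once, and all levels of the recursion share that estimate.

**Theorem 1.** *Under Assumption 1, a call $\mathsf{Advance}(S)$ with $|S|=k$, started at $x^0$, terminates and has the following properties.*

*(i) The move from $x^0$ to each point visited during the call is $\theta_k$-safe.*

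*(ii) The final point has loss at most $\min_{y\in Q_S(x^0)}f(y)+\theta_k$.*

*Proof.* We use induction on $k$ and write $\theta=\theta_{k-1}$.

The test in line 3 cannot fire before the position changes. By induction, while some coordinate in $S$ is below $1$, any two consecutive moves therefore contain a step. There are at most $d\lceil1/\eta\rceil$ steps, so the call terminates, say at $x^N$.

Every move, and every initial part of a move, is $\theta$-safe. This holds by Definition 3 when $k=1$ and by the induction hypothesis otherwise. Since the test does not fire before move $N$,
$$f(x^t)\le f(x^s)+k\theta+4\eta\qquad\text{for all }s\le t<N.\tag{2}$$

**Claim 1.** *Let $n+k\le N$ and $w\in Q_S(x^n)$. If $w_i\le x_i^{n+1}$ for some $i\in S$, then $f(x^{n+k})\le f(w)+k\theta$.*

If $k=1$, then $w\in[x^n,x^{n+1}]$, and the claim is the safety of the step.

If $k\ge2$, some move $n+r$ with $1\le r\le k$ is a call to $\mathsf{Advance}(S\setminus\{i\})$. That move keeps coordinate $i$ fixed, so
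$$w_i\le x_i^{n+1}\le x_i^{n+r}=x_i^{n+r-1}.$$
Thus $w\vee x^{n+r-1}$ belongs to $Q_{S\setminus\{i\}}(x^{n+r-1})$, and
$$f(x^{n+r})\le f(w\vee x^{n+r-1})+\theta\le f(w)+r\theta.$$
The first inequality is the induction hypothesis (ii). The second is Lemma 1 applied to the preceding $r-1$ moves. Each of the remaining $k-r$ moves raises the loss by at most $\theta$, which proves the claim.

*Proof of (i).* Fix $t<N$ and $y\in[x^0,x^t]$. Let $n\le t$ be the largest index with $x^n\le y$.

If $t-n\le k$, Lemma 1(b) gives $f(x^t)\le f(y)+k\theta$. Otherwise $y_i<x_i^{n+1}$ for some $i\in S$, and Eq. (2) and Claim 1 give
$$f(x^t)\le f(x^{n+k})+k\theta+4\eta\le f(y)+2k\theta+4\eta.$$
So the move from $x^0$ to $x^t$ is $(2k\theta+4\eta)$-safe. Composing it with an initial part of move $t+1$ proves (i).

*Proof of (ii).* We distinguish how the call returns.

*Case 1: it returns in line 1.* Then $Q_S(x^0)=[x^0,x^N]$, and (ii) follows from (i).

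*Case 2: it returns in line 3.* Then some $s<N$ satisfies
$$f(x^N)>f(x^s)+k\theta.\tag{3}$$
Each move raises the loss by at most $\theta$, so $s<n:=N-k$. Let $z$ minimize $f$ on $Q_S(x^0)$.

We first show that $z\not\ge x^n$. Suppose instead that $z\ge x^n$. The set $\{y\in Q_S(x^0):f(y)\le f(x^s)\}$ is connected and contains $x^s$ and $z$. The continuous function $y\mapsto\min_{i\in S}(y_i-x_i^n)$ is nonpositive at $x^s$ and nonnegative at $z$, so it vanishes at some $w$ in this set. Then $w\in Q_S(x^n)$, and $w_i=x_i^n$ for some $i\in S$. Claim 1 gives $f(x^N)\le f(w)+k\theta\le f(x^s)+k\theta$, contradicting Eq. (3).

Hence the largest index $n'$ with $x^{n'}\le z$ satisfies $n'+k\le N-1$. Claim 1 applies to $z$ at index $n'$. Together with Eq. (2), it gives
$$f(x^N)\le f(x^{N-1})+\theta\le f(x^{n'+k})+(k+1)\theta+4\eta\le f(z)+(2k+1)\theta+4\eta.$$
The right-hand side is $f(z)+\theta_k$. ∎

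## 5. Application I: Lipschitz Losses

### 5.1. Optimizing Regret

**The reduction.** To estimate a value to accuracy $\eta$, we play the current point
$$n(\eta)=\lceil2\eta^{-2}\ln(2T^2)\rceil$$
times and average the observations. Conditionally on the past, the estimate is inaccurate with probability at most $T^{-2}$.

At most $T$ estimates are formed, and $f-f^*\le d$. The event that some estimate is inaccurate therefore contributes at most $d$ to the regret, and we assume below that all estimates are accurate. A run cut short by the horizon is a prefix of a run with accurate estimates, so the same bounds apply to it. Every policy starts at $0$ and, once its procedure ends, stays at the final point.

**Proposition 1.** *Under Assumption 1, there is a policy with*
$$\mathrm{Reg}=O\big(\sqrt d\,C_d^{3/4}\,T^{3/4}(\ln T)^{1/4}\big).$$

*Proof.* Let $\mathsf{Step}(i)$ raise $x_i$ by $\min\{\eta,1-x_i\}$. By Lipschitz continuity, this is an $\eta$-step rule. Run $\mathsf{Advance}([d])$.

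It visits at most $d\lceil1/\eta\rceil+1$ points, each costing at most $d\,n(\eta)$. By Theorem 1 and Eq. (1), its final point is $3C_d\eta$-optimal. Therefore
$$\mathrm{Reg}=O(d^2\eta^{-3}\ln T+C_d\eta T).$$
Take $\eta=(d^2\ln T/(C_dT))^{1/4}$, which is at most $1$. ∎

### 5.2. Handling Envy-freeness Constraints

Salem et al. (2021) also require each action to lie in
$$P=\{x\in X:\ x_i\ge x_j-s(i,j)\text{ for all }i,j\},$$
where the slacks $s(i,j)\ge0$ are known and $s(i,i)=0$. Regret is then measured against $\min_Pf$. The proof of the following result is deferred to Section EC.1.

**Corollary 1.** *If $f$ is convex and satisfies Assumption 1, then the bound of Proposition 1, multiplied by $2d$, is achievable with all actions in $P$.*

## 6. Application II: Smooth Losses

The proofs for this section are provided in Section EC.2. The notation $\tilde O$ hides only absolute constants and powers of $\ln T$.

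**Assumption 2 (Smoothness).** The loss is continuously differentiable, and $|\partial_if(x)-\partial_if(y)|\le\|x-y\|_1$ for every $i$.

### 6.1. Unimodal Losses

Smoothness permits steps of length $\sqrt\eta$ unless the loss is rising steeply. We detect that case by doubling. Let $\eta=4^{-m}$ for an integer $m\ge1$, and let $h=\sqrt\eta$.

A *probe* of coordinate $i$ from $x$ visits and estimates the points
$$x+\min\{r,1-x_i\}e_i,\qquad r=\eta,2\eta,4\eta,\dots,h.$$
It *aborts* as soon as an estimate exceeds $\hat f(x)+4\eta$, and it also stops if the coordinate reaches $1$. If neither happens, the probe is *complete*. It then reports $\hat g=(\hat f(x+he_i)-\hat f(x))/h$.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(a) Probing is a $13\eta$-step rule.*

*(b) If a probe aborts after distance $r$, then $\partial_if>\eta/r$ along the whole probe.*

*(c) A complete probe satisfies $|\hat g-\partial_if(x+he_i)|\le3h$.*

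*(d) With probes as steps, $\mathsf{Advance}([d])$ forms $O(dC_dm/h)$ estimates from any starting point.*

**Proposition 2.** *Under Assumptions 1 and 2, there is a policy with $\mathrm{Reg}=\tilde O(d^2C_dT^{5/7})$.*

### 6.2. Convex Losses

For a convex loss, a large remaining improvement implies a steeply negative partial derivative, which permits a long move. We must find such coordinates without repeatedly probing those that should stay put. The move-to-front rule (Sleator and Tarjan 1985) serves this purpose.

**The coarse stage.** Fix $\gamma_{\min}\ge\max\{3,d\}h$, and keep the coordinates in a list. Run one phase for each $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\gamma_{\min}$, and let $J$ be the number of phases. Each phase repeats the following *scan*:

1. Probe the coordinates in list order. A probe *succeeds* if it is complete and $\hat g\le-2\gamma$. Otherwise it *fails*.
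2. At the first success, say of coordinate $i$, make a *jump* that raises $x_i$ by $\min\{\gamma,1-x_i\}$. Move $i$ to the front of the list and start a new scan.
3. If all $d$ probes fail, end the phase.

A failed coordinate moves backward in the list whenever a later one succeeds. Its failures are therefore few enough to be paid for by its own jumps.

**Lemma 3.** *Consider a stretch of the coarse stage that starts at the beginning of a phase, at a point $x^0$. Fix $y\ge x^0$, and let $x$ denote the current point. Suppose that each probe in the stretch, and each initial part of a probe, raises $f(x\vee y)$ by at most $\kappa$, where $2d\kappa\le\gamma_{\min}^2$. Then throughout the stretch,*
$$f(x\vee y)\le f(y)+\kappa d(2d+J).$$

**Proposition 3.** *Let $f$ be convex and satisfy Assumptions 1 and 2. With suitable parameters, the coarse stage followed by $\mathsf{Advance}([d])$ has $\mathrm{Reg}=\tilde O(d^3C_dT^{2/3})$. The coarse stage alone achieves $\mathrm{Reg}=\tilde O(d^3T^{4/5})$.*

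### 6.3. Strongly Convex Losses

When the gradient vanishes at the minimizer, a small overshoot has only a second-order cost. Probes can then skip the doubling, and early phases can use rougher estimates.

**Proposition 4.** *Let $f$ satisfy Assumptions 1 and 2 and be $\alpha$-strongly convex in the Euclidean norm. Suppose its minimizer $x^*$ satisfies $\nabla f(x^*)=0$. Then a policy that does not know $\alpha$ has $\mathrm{Reg}=\tilde O(d^6\alpha^{-3}\sqrt T)$.*

## 7. Lower Bounds

Both results below hold for randomized policies. They are proved in Section EC.3.

**Proposition 5.** *For every $d\ge1$, with standard Gaussian noise, the minimax regret is*

- *$\Omega(T^{3/4})$ under Assumption 1, even for convex losses;*
- *$\Omega(T^{5/7})$ under Assumptions 1 and 2;*
- *$\Omega(T^{2/3})$ under Assumptions 1 and 2 with convex losses.*

Thus Propositions 1–3 have the optimal exponents. A twice differentiable loss is submodular exactly when its cross-derivatives are nonpositive. The next result shows that this bound of zero cannot be replaced by any positive number.

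**Proposition 6.** *Let $d=2$ and $\epsilon\in(0,1/4]$. There are two strongly convex, $1$-Lipschitz losses that satisfy Assumption 2, have interior minimizers, and have $\partial_1\partial_2f\equiv\epsilon$, such that every policy has regret at least $c_\epsilon T$ on one of them. Here $c_\epsilon>0$ depends only on $\epsilon$, and the statement holds even without noise.*

## 8. Conclusion and Future Directions

For submodular losses, irreversible learning in any fixed dimension has the same regret exponents as in one dimension. Once the coordinates may interact with the opposite sign, sublinear regret can be impossible. The main remaining question is whether the optimal exponents can be attained with constants polynomial in $d$. It would also be useful to extend the faster smooth rates to envy-freeness constraints, since the reduction behind Corollary 1 does not preserve smoothness.

---

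# Electronic Companion

## EC.1. Omitted Proofs in Section 5

### EC.1.1. Proof of Corollary 1

Replace the slacks by their shortest-path distances. This leaves $P$ unchanged and gives the triangle inequality. Define
$$c(x)_i=\max_j\{x_j-s(i,j)\}.$$
The map $c$ is nondecreasing and has convex components. It satisfies $c(x)\in P$ and $c(x)\ge x$, with $c(x)=x$ on $P$. Moreover,
$$c(x\vee y)=c(x)\vee c(y),\qquad c(x\wedge y)\le c(x)\wedge c(y).$$

The function $g(y)=f(y)+\sum_iy_i$ is nondecreasing, convex and submodular. It follows that
$$F(x)=g(c(x))-\sum_ix_i=f(c(x))+\|c(x)-x\|_1$$
is convex and submodular. Raising one coordinate by $\delta$ raises $g\circ c$ by an amount in $[0,2d\delta]$, so $F$ is $2d$-Lipschitz. Also $F(x)\ge f(c(x))$ and $\min_XF=\min_Pf$.

Run the policy of Proposition 1 on $F/(2d)$, and play $c(x)$ whenever it asks for $x$. The actions are monotone and lie in $P$. Each observation yields a noisy value of $F(x)/(2d)$, because $\|c(x)-x\|_1$ is known. The regret for $f$ is at most $2d$ times the regret for $F/(2d)$. ∎

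## EC.2. Omitted Proofs in Section 6

Throughout this section, "$\eta\approx u$" means that $\eta$ is the largest number $4^{-m}\le u$ with $m\ge1$.

### EC.2.1. Proof of Lemma 2

(a) The move to the first point is $\eta$-safe by Lipschitz continuity. Suppose the probe continues past distance $r$, so that $2r\le h$. Then $f(x+re_i)-f(x)\le6\eta$. By the mean value theorem and Assumption 2, $\partial_if\le6\eta/r+2r$ up to distance $2r$. The loss therefore rises by at most $12\eta+4r^2\le13\eta$ over any subinterval of that segment.

(b) The true increase exceeds $2\eta$, so $\partial_if>2\eta/r$ somewhere on the segment. Hence $\partial_if>2\eta/r-r\ge\eta/r$ everywhere on it, because $r^2\le\eta$.

(c) The estimation errors contribute at most $2\eta/h=2h$. The variation of $\partial_if$ along the probe contributes at most $h$.

(d) By (a) and Eq. (1), $\theta_d\le15C_d\eta$. Let $x^0$ be the start of the call, and consider a probe of coordinate $i$ from $x$ with $\rho:=\min\{x_i-x_i^0,h\}>0$. Theorem 1(i) gives $f(x)-f(x-\rho e_i)\le\theta_d$. Thus
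$$\partial_if(x)\le\theta_d/\rho+\rho\le16C_d\eta/\rho.$$
By (b), the probe travels at least $\rho/(16C_d)$ unless it reaches the boundary.

The first probe of $i$ travels at least $\eta$ or reaches the boundary. Each of the next $m$ doublings of $x_i-x_i^0$ takes at most $16C_d$ probes. After that, at most $16C_d/h+1$ probes remain. Since $m\le1/h$, there are $O(C_d/h)$ probes per coordinate, and each forms at most $m+1$ estimates. ∎

### EC.2.2. Proof of Proposition 2

Run $\mathsf{Advance}([d])$ with probes as steps. By Theorem 1 and Lemma 2,
$$\mathrm{Reg}=O\big(d^2C_d\,m\,n(\eta)/h+C_d\eta T\big)=\tilde O\big(d^2C_d(\eta^{-5/2}+\eta T)\big)$$
for $\eta\approx T^{-2/7}$. This is the stated bound. ∎

### EC.2.3. Proof of Lemma 3

Since $\gamma\ge3h$, Lemma 2(b) and (c) give the following property.

> **(P)** At the end of a successful probe of $i$, we have $\partial_if\le-\gamma$. At the end of a failed probe, either $x_i=1$ or $\partial_if\ge-3\gamma$.

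By (P) and Assumption 2, $\partial_if\le0$ along every jump. Jumps are therefore $0$-safe, and by Lemma 1(a) they never raise $f(x\vee y)$.

Suppose a jump from $x$ to $x'$ has full length $\gamma$ and starts with $x_i\ge y_i$. Then $(x\vee y)\wedge x'=x$, so submodularity gives
$$f(x'\vee y)-f(x\vee y)\le f(x')-f(x)\le-\gamma^2/2\le-d\kappa.\tag{EC.1}$$

Fix $i$. We bound the total change in $f(x\vee y)$ caused by moves of coordinate $i$. Probes that end with $x_i\le y_i$ contribute nothing, so we start counting at the first probe that ends with $x_i>y_i$. Let $s$ be the number of jumps of $i$ from then on. All but at most one of them have full length and satisfy Eq. (EC.1).

The counted probes of $i$ are of four kinds.

- Exactly $s$ are followed by a jump of $i$.
- Some fail in a scan that ends with a jump of another coordinate. Each moves $i$ back one place in the list. Since $i$ moves forward only at its own jumps, there are at most $(d-1)(s+1)$ of these.
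- At most $J$ belong to scans that end a phase.
- At most one belongs to the unfinished scan.

The total is at most $ds+d+J$. Coordinate $i$ therefore contributes at most
$$\kappa(ds+d+J)-\max\{s-1,0\}\,d\kappa\le\kappa(2d+J).$$
Initially $x\vee y=y$, so summing over $i$ proves the lemma. ∎

### EC.2.4. Proof of Proposition 3

Set $\gamma_{\min}=6dh$, so that $J\le m+1$. By Lemmas 1(a) and 2(a), Lemma 3 applies with $\kappa=13\eta$. Let $D=13\eta d(2d+J)$, and let $x^*$ be a minimizer. Taking $y=x^*$ gives
$$f(x\vee x^*)\le f^*+D\tag{EC.2}$$
throughout the coarse stage.

The last scan of phase $\gamma$ travels at most $dh\le\gamma$ in the $\ell_1$ norm. By (P) and Assumption 2, the phase ends at a point $x$ with
$$\partial_if(x)\ge-4\gamma\qquad\text{whenever }x_i<1.\tag{EC.3}$$
Convexity then gives $f(x)\le f(x\vee x^*)+4d\gamma\le f^*+D+4d\gamma$.

*Cost of the coarse stage.* Apply Lemma 3 again, with $y$ equal to the starting point of phase $\gamma$. Combined with the bound at the end of phase $2\gamma$, it shows that
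$$f-f^*\le8d\gamma+2D$$
throughout phase $\gamma$. For $\gamma=1$, this holds because $f-f^*\le d$.

The phase has at most $2d/\gamma$ jumps, and hence at most $3d/\gamma$ scans. Each scan forms $O(dm)$ estimates. Summing over phases, the coarse stage has regret
$$O\big(d^3m^2n(\eta)+DT\big).\tag{EC.4}$$
It ends at a point $x^0$ with $f(x^0)-f^*\le8d\gamma_{\min}+D=48d^2h+D$. This bound also holds when $J=0$.

*Stopping at $x^0$.* Staying there adds at most $T(48d^2h+D)$ to Eq. (EC.4). Taking $\eta\approx T^{-2/5}$ gives $\tilde O(d^3T^{4/5})$.

*Continuing with face cycling.* Run $\mathsf{Advance}([d])$ from $x^0$ with probes as steps. By Theorem 1(i), every visited point has
$$f-f^*\le48d^2h+D+\theta_d.$$
By Lemma 2(d), there are $O(dC_dm/h)$ such points. By Theorem 1(ii) and Eq. (EC.2), the final point has $f-f^*\le D+\theta_d$. The additional regret is therefore
$$O\big(d^3C_d\,m\,n(\eta)+(D+\theta_d)T\big).$$
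Taking $\eta\approx T^{-1/3}$ gives a total of $\tilde O(d^3C_dT^{2/3})$. ∎

### EC.2.5. Proof of Proposition 4

Set
$$h=T^{-1/4},\quad M=d(2d+1+\log_2T),\quad\gamma_{\min}=3Mh,\quad\kappa=4Mh^2,\quad D=\kappa M.$$
Then $d(2d+J)\le M$, $2d\kappa\le\gamma_{\min}^2$, and $\sqrt D\le\gamma_{\min}$. Assumption 2 implies $\alpha\le1$.

Run the coarse stage with a simpler probe: a single move of length $\min\{h,1-x_i\}$, whose two endpoints are freshly estimated to accuracy $\gamma h/4$. The probe is complete if it ends below $1$. Its slope error is at most $\gamma/2+h\le\gamma$, so (P) holds. Lemma 3 and Eq. (EC.3) remain valid, since their proofs use only (P) and the bound $h$ on the length of a probe.

*Bounding the overshoot.* We first show that
$$\partial_if(z)\le\sqrt{2(f(z)-f^*)}\qquad\text{for all }z\ge x^*.\tag{EC.5}$$
Suppose $u=\partial_if(z)>0$. By submodularity, lowering the other coordinates to those of $x^*$ does not decrease $\partial_if$. Stationarity and Assumption 2 then give $u\le z_i-x_i^*$. Thus $z-ue_i\in X$, and $f^*\le f(z-ue_i)\le f(z)-u^2/2$. This proves Eq. (EC.5).

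If $f(x\vee x^*)-f^*\le D$ before a probe, Eq. (EC.5) shows that the probe raises $f(x\vee x^*)$ by at most $h(\sqrt{2D}+h)\le\kappa$. By induction over the moves, Lemma 3 gives $f(x\vee x^*)\le f^*+D$ at all times. Strong convexity then yields
$$\|(x-x^*)_+\|_2\le\sqrt{2D/\alpha}.$$

*Bounding the remaining distance.* The quantity $v=\|(x^*-x)_+\|_2$ never increases. At the end of phase $\gamma$, strong convexity and Eq. (EC.3) give
$$D\ge f(x\vee x^*)-f(x)\ge-4\gamma\sqrt d\,v+\alpha v^2/2.$$
Hence $v\le8\gamma\sqrt d/\alpha+\sqrt{2D/\alpha}$.

Combining the two bounds, $\|x-x^*\|_1=O(d\gamma/\alpha)$ throughout phase $\gamma$; for $\gamma=1$ this is trivial. Likewise, $\|x-x^*\|_1=O(d\gamma_{\min}/\alpha)$ after the coarse stage.

*Bounding the regret.* Stationarity and Assumption 2 give $f(x)-f^*\le\frac12\|x-x^*\|_1^2$. The path is monotone, so phase $\gamma$ travels $O(d\gamma/\alpha)$ in total. It therefore has $O(d/\alpha)$ jumps and $O(d^2/\alpha)$ probes.

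Each probe takes $O((\gamma h)^{-2}\ln T)$ periods, at regret $O(d^2\gamma^2/\alpha^2)$ per period. Each of the $O(\ln T)$ phases thus costs $O(d^4\alpha^{-3}h^{-2}\ln T)$. The remaining periods cost $O(Td^2M^2h^2/\alpha^2)$. Substituting $h$ and $M$ proves the proposition. ∎

## EC.3. Omitted Proofs in Section 7

### EC.3.1. Proof of Proposition 5

It suffices to consider losses that depend only on the first coordinate, so we take $d=1$. Fix $\delta\in(0,1/2]$, let $K=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, and set $z_k=(k-1)\delta$ for $k\in[K]$.

**Lemma EC.1.** *Let $0<b\le g$, and suppose that losses $f_0,\dots,f_K$ satisfy the following for every $k\in[K]$:*

*(a) $f_0-\min f_0\ge g$ on $[0,1/2]$;*

*(b) $f_k=f_0$ on $[0,z_k]$, and $|f_k-f_0|\le4b$ on $[z_k,k\delta]$;*

*(c) $f_k-\min f_k\ge b$ on $[k\delta,1]$.*

*Then every policy has regret at least $\min\{bT/8,\ g/(64\delta b^2)\}$ on one of these losses.*

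*Proof.* Let $R$ be the largest of the $K+1$ regrets, and assume $R<bT/8$. Write $\mathbb P_k$ for the law of the run under $f_k$, and let $N_k$ count the actions in $(z_k,k\delta]$. By (a), $\sum_k\mathbb E_0N_k\le R/g$. So some $k$ has $\mathbb E_0N_k\le4\delta R/g$.

Let $E=\{a_{\lceil T/2\rceil}>k\delta\}$. By monotonicity, the realized regret under $f_0$ is at least $gT/2$ outside $E$. Under $f_k$, it is at least $bT/2$ on $E$. Hence $\mathbb P_0(E)\ge3/4$ and $\mathbb P_k(E)\le1/4$.

Stop the run when an action above $k\delta$ is first chosen, before its outcome is observed. The event $E$ is determined by this stopped run. By the chain rule and (b), the Kullback–Leibler divergence from its law under $f_0$ to its law under $f_k$ is at most
$$8b^2\,\mathbb E_0N_k\le32b^2\delta R/g.$$
Pinsker's inequality shows that this divergence is at least $1/2$, which proves the lemma. ∎

For $T\ge2^7$, apply Lemma EC.1 to the following families. Conditions (a)–(c) follow by substitution.

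| Class | $f_0(x)$ | $f_k(x)$ | $g$ | $b$ | $\delta$ |
|---|---|---|---|---|---|
| Lipschitz, convex | $-x$ | $-x+2(x-z_k)_+$ | $1/2$ | $\delta$ | $T^{-1/4}$ |
| Smooth, unimodal | $-\frac12(x-\frac12)_+^2$ | $\frac12(x-z_k)_+^2$ | $1/8$ | $\delta^2/2$ | $T^{-1/7}$ |
| Smooth, convex | $-\delta x/2$ | $-\delta x/2+\frac12(x-z_k)_+^2$ | $\delta/4$ | $\delta^2/8$ | $T^{-1/6}$ |

The three rows give $\Omega(T^{3/4})$, $\Omega(T^{5/7})$ and $\Omega(T^{2/3})$, respectively. ∎

### EC.3.2. Proof of Proposition 6

Use the centered coordinates $u=x-(\frac12,\frac12)$. Let $q(s)=s^2$ for $s\le0$ and $q(s)=\epsilon s^2/2$ for $s>0$. Define
$$f_1(u)=\tfrac12\big(q(u_1)+u_2^2\big)+\epsilon u_1u_2-b(u_1+u_2),\qquad b=\frac{\epsilon(1-2\epsilon)}{8(1-\epsilon)},$$
and let $f_2(u_1,u_2)=f_1(u_2,u_1)$.

The function $f_1$ is continuously differentiable and piecewise quadratic, with Hessians
$$\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\epsilon/2&\epsilon\\ \epsilon&1\end{pmatrix}.$$
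Both are positive definite, so $f_1$ is strongly convex. Their entries and the partial derivatives of $f_1$ are at most $1$ in absolute value. Hence $f_1$ is $1$-Lipschitz and satisfies Assumption 2.

The gradient of $f_1$ vanishes at
$$u^*=\Big(\frac14,\ -\frac{\epsilon}{8(1-\epsilon)}\Big).$$
This unique minimizer lies outside the compact set $\{u_1\le0\}\cup\{u_2\ge0\}$. So $f_1-\min f_1\ge2c_\epsilon$ on that set, for some $c_\epsilon>0$. By symmetry, $f_2-\min f_2\ge2c_\epsilon$ on $\{u_2\le0\}\cup\{u_1\ge0\}$.

The two losses agree on $B=\{u\le0\}$. Couple the two runs of a policy so that they coincide up to and including the first action outside $B$. Every period spent in $B$ costs at least $2c_\epsilon$ under both losses.

If the first action outside $B$ has $u_2>0$, monotonicity makes every remaining period cost at least $2c_\epsilon$ under $f_1$. Otherwise it has $u_1>0$, and the same holds under $f_2$. The two regrets therefore sum to at least $2c_\epsilon T$. ∎
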